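# A Classification of Gaussian Information Measures with a Target Chain Rule and Source-wise Data Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine all measures of the information that several sources carry about a target which are defined on non-degenerate Gaussian systems of every dimension and have four classical properties: they vanish under independence, obey the target chain rule, are invariant under invertible linear re-encodings, and cannot increase when a single source passes through a Gaussian channel. No continuity or additivity is assumed. For $n$ sources, these measures are log-determinant functionals indexed by $n$ projections in a tracial von Neumann algebra. Commuting projections give exactly the non-negative combinations of mutual informations. All other choices give measures outside that family, and one of them separates the Gaussian dyadic and triadic gates, which have identical mutual informations. For five or more sources, it is undecidable whether a finite list of prescribed values and strict lower bounds on linear gates is consistent with the four properties. As a consequence, we describe all Gaussian Partial Information Decompositions whose redundant or union information has these properties. For two or more sources, none of them is locally positive.

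## 1 Introduction

Partial Information Decomposition (PID) seeks quantities that describe the dependence between several sources and a target more finely than mutual information does [1]. The standard illustration of this need is the pair of dyadic and triadic distributions of James and Crutchfield [2], which differ in structure but agree in all their Shannon quantities.

A series of inconsistency results shows that the finer description has a price [3, 4]. Matthias, Makkeh, Wibral and Gutknecht [5] proved that the atoms of a PID cannot be non-negative, invariant under re-encoding and subject to the target chain rule all at once. Liardi et al. [6] showed that the chain rule also conflicts with monotonicity of redundancy, and collected the known incompatibilities in an automatic theorem prover. Gutknecht [7] obtained a related obstruction for a source chain rule.

The counterexamples in [5] are discrete, and its authors leave open what measures defined only on continuous distributions can achieve. Gaussian systems are the main case in practice, and several decompositions have been designed for them [8, 9]. We ask a question that comes before any decomposition: *which functionals of a Gaussian system retain the classical properties of mutual information?* To the chain rule and invariance we add vanishing under independence and the data processing inequality for each source. Non-negativity then follows.

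Theorem 1 gives the complete answer. Its basic examples are obtained by taking several independent samples of the system, letting each source report only certain linear combinations of its own samples, and computing the mutual information between the reports and the targets. Every solution is of this kind once matrices are replaced by operators in a tracial von Neumann algebra. A Gaussian measure can therefore keep all four properties and still distinguish dyadic from triadic structure (Proposition 2). The family is so large that no algorithm decides which additional requirements are consistent with these properties (Theorem 2).

The closest earlier characterization we know is that of Jiao et al. [10]. It singles out mutual information among risk reductions, for one variable on a finite alphabet of at least three letters, by a data processing axiom. Our main tool is the non-commutative Löwner theorem of Pascoe and Tully-Doyle [11] and Pálfia [12]. We prove the real version we need in the Appendix, following their circle of ideas, in particular the Hankel-positivity method of [11]. The contribution here is the reduction of the information-theoretic properties to that theorem, and the proof that they force a trace and projections. Theorem 2 uses the classical encoding of groups by subspace arrangements, as in [13, 14].

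## 2 Background

A *Gaussian system* consists of jointly Gaussian real vectors $\mathbf S=(S_1,\dots,S_n)$ and $T$ with positive definite joint covariance. The number $n$ is fixed and the dimensions are arbitrary. Source $i$ has dimension $d_i\ge0$ and is *absent* if $d_i=0$. We write $\Sigma_S$ and $\Sigma_{S|T}$ for the covariance and conditional covariance of $\mathbf S$, both divided into blocks by source.

A *measure* $F(\mathbf S;T)$ is a real-valued function of the joint covariance, defined for all Gaussian systems. Its conditional version $F(\mathbf S;T_2\mid T_1)$ is the same function evaluated at the conditional covariance given $T_1$. For $\mathbf a\subseteq[n]$ we put $I(\mathbf a;T)=I((S_i)_{i\in\mathbf a};T)$. Logarithms are natural. The symbol $\preceq$ denotes the positive semidefinite order, applied componentwise to tuples, and *monotone* means non-decreasing in this order.

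### 2.1 Partial Information Decomposition

We use the formulation of [5]. Let $\mathcal B_n$ be the set of monotone Boolean functions $f$ on subsets of $[n]$ with $f(\emptyset)=0$ and $f([n])=1$.

**Definition 1 (Gaussian PID).** A Gaussian PID is a family of measures $\Pi(f;T)$, $f\in\mathcal B_n$, with $I(\mathbf a;T)=\sum_{f(\mathbf a)=1}\Pi(f;T)$ for all $\mathbf a$. It is *locally positive* if all atoms $\Pi(f;T)$ are non-negative.

Let $\alpha$ be a non-empty antichain of non-empty subsets of $[n]$. The redundant information $I_\cap(\alpha;T)$ sums the atoms with $f(\mathbf a)=1$ for all $\mathbf a\in\alpha$. The union information $I_\cup(\alpha;T)$ sums those with $f(\mathbf a)=1$ for some $\mathbf a\in\alpha$. Either family is related to the atoms by an invertible linear map [1, 5]. The equations of Definition 1 fix its values on one-element antichains and leave the others free.

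### 2.2 Projection Systems

**Definition 2 (Projection system).** A projection system $e$ consists of a von Neumann algebra $\mathcal M$, a faithful normal finite trace $\tau$ on it, and orthogonal projections $e_1,\dots,e_n\in\mathcal M$. The trace need not be normalized.

The simplest example is a matrix algebra with its usual trace. We write $\operatorname{tr}_\tau=\operatorname{Tr}\otimes\tau$ for the trace on matrices over $\mathcal M$. For a word $w=i_1\cdots i_k$ over $[n]$ and a tuple $X$, put $w(X)=X_{i_1}\cdots X_{i_k}$, and let $w^*$ be the reversed word. The numbers $\tau(w(e))$, $w\ne\emptyset$, are the *moments* of $e$.

The Fuglede–Kadison determinant $\exp\operatorname{tr}_\tau\log|Z|$ is multiplicative on invertible matrices over $\mathcal M$ and equals one on unipotent triangular matrices [15]. Hence, for a positive invertible block matrix, $\operatorname{tr}_\tau\log$ is the sum of its values on a diagonal block and on the corresponding Schur complement.

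To read off coefficients we use *path matrices*. For $w=i_1\cdots i_k$, let $P^w_i$ be the adjacency matrix on $\{0,\dots,k\}$ of the edges $\{l-1,l\}$ with $i_l=i$. Then $\|P^w_i\|\le2$, and for words $v$ of length at most $k$,
$$v(P^w)_{0k}=1\ \text{ if }v=w,\qquad v(P^w)_{0k}=0\ \text{ otherwise.}\tag{1}$$

## 3 Candidate Properties

**Property 1 (Vanishing under Independence, VI).** If $T$ is independent of $\mathbf S$, then $F(\mathbf S;T)=0$.

**Property 2 (Target Chain Rule, TCR).** $F(\mathbf S;(T_1,T_2))=F(\mathbf S;T_1)+F(\mathbf S;T_2\mid T_1)$.

**Property 3 (Re-encoding Invariance, REI).** $F$ is unchanged when an invertible linear map is applied to one source or to the target.

Properties 2 and 3 are those of [5], restricted to Gaussian systems.

**Property 4 (Source-wise Data Processing, DP).** $F$ does not increase when one source $S_i$ is replaced by $AS_i+N$, provided the result is a Gaussian system. Here $A$ is any matrix and $N$ is a possibly degenerate Gaussian vector independent of the system.

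**DP** says that degrading a sensor cannot create information. It covers deleting coordinates and appending independent noise, but not operations that mix different sources.

We call a measure *classical* if it has all four properties. Every $I(\mathbf a;T)$ is classical. Deleting all sources shows that every classical measure is non-negative.

## 4 Classification Results

Given a projection system, let $E$ be the block-diagonal projection with blocks $I_{d_i}\otimes e_i$. For a source covariance $\Sigma\succ0$ define
$$\Sigma^e=E(\Sigma\otimes1)E+1-E,\qquad \Phi_e(\Sigma)=\tfrac12\operatorname{tr}_\tau\log\Sigma^e,$$
$$F_e(\mathbf S;T)=\Phi_e(\Sigma_S)-\Phi_e(\Sigma_{S|T}).$$

Suppose the $e_i$ are real $\ell\times\ell$ matrices and $\tau=\operatorname{Tr}$. Take $\ell$ independent samples of the system and apply $e_i$ to the sample index of source $i$. The projected sources have covariance $E(\Sigma_S\otimes1)E$, so $F_e$ is their mutual information with the $\ell$ targets. If each $e_i$ projects onto a unit vector $u_i$, then $2\Phi_e(\Sigma)$ is the log-determinant of the matrix with blocks $\langle u_i,u_j\rangle\Sigma_{ij}$.

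**Theorem 1 (Classification).** *A measure on Gaussian systems satisfies **VI**, **TCR**, **REI** and **DP** if and only if it equals $F_e$ for a projection system $e$. Two projection systems give the same measure if and only if their moments have the same real parts.*

In Sections 4.1 and 4.2, $F$ is a classical measure. We express it through a potential and show that the gradient of the potential is a monotone matrix function. Section 4.3 proves the theorem, and Sections 4.4 and 4.5 draw consequences.

### 4.1 Potentials

We write $\Sigma\oplus\Lambda$ for the covariance obtained by concatenating two independent families of sources, source by source.

**Lemma 1 (Potential).** *There is a monotone, locally Lipschitz function $\Phi$ of positive definite source covariances, with $\Phi(I)=0$ in every dimension, such that:*

1. $F(\mathbf S;T)=\Phi(\Sigma_S)-\Phi(\Sigma_{S|T})$;
2. *$\Phi(A\Sigma A^\top)=\Phi(\Sigma)+\Phi(AA^\top)$ for invertible block-diagonal $A$;*
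3. *$\Phi(t\Sigma)=\Phi(\Sigma)+\kappa_d\log t$, where $\kappa_d\ge0$ depends only on $d=(d_1,\dots,d_n)$;*
4. $\Phi(\Sigma\oplus\Lambda)=\Phi(\Sigma)+\Phi(\Lambda)$.

*Proof.* By **REI**, take $T$ standard normal. Then $\Sigma_S-\Sigma_{S|T}=CC^\top$ with $C=\operatorname{Cov}(\mathbf S,T)$. By **TCR** and **VI**, appending independent coordinates to $T$ does not change $F$. Up to such padding and an orthogonal transformation of $T$, the matrix $C$ is determined by $CC^\top$. So $F$ is a function $F(\Sigma_S,\Sigma_{S|T})$, defined on all pairs $\Sigma\succeq\Sigma'\succ0$.

Apply **TCR** to $\mathbf S=C_1T_1+C_2T_2+N$ with independent $T_1,T_2,N$. This gives $F(\Sigma,\Sigma'')=F(\Sigma,\Sigma')+F(\Sigma',\Sigma'')$. Hence $\Phi(\Sigma)=F(\Sigma,\varepsilon I)-F(I,\varepsilon I)$ is the same for all small $\varepsilon>0$, and (1) holds. Since $F\ge0$, $\Phi$ is monotone.

Any two positive definite matrices have a common upper bound, so a function that agrees on comparable pairs is constant. By **REI** this applies to $\Sigma\mapsto\Phi(A\Sigma A^\top)-\Phi(\Sigma)$, which proves (2). In particular, $\Phi(tI)$ is monotone and additive in $\log t$, which proves (3). If $e^{-h}\Sigma\preceq\Sigma'\preceq e^h\Sigma$, then $|\Phi(\Sigma')-\Phi(\Sigma)|\le\kappa_dh$. Thus $\Phi$ is locally Lipschitz.

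Independent noise can be both appended and deleted, so **DP** gives $\Phi(\Sigma\oplus I)=\Phi(\Sigma)$. For general $\Lambda$, **DP** shows that $D(\Sigma)=\Phi(\Sigma\oplus\Lambda)-\Phi(\Sigma)$ is monotone. By (2),
$$D(t\Sigma)-D(\Sigma)=\Phi(tI\oplus I)-\Phi(tI)=0.$$
A monotone, scale-invariant function on positive definite matrices is constant. Therefore $D(\Sigma)=D(I)=\Phi(\Lambda)$. ∎

### 4.2 The Response Function

Let $X=(X_1,\dots,X_n)$ be a tuple of real positive semidefinite $m\times m$ matrices. Choose $A_i$ with $A_i^\top A_i=X_i$ and stack them into a matrix $A$. Consider sources $S_i=A_iU+N_i$, where $U$ has covariance $K\succ0$ and the $N_i$ are independent standard noises. Put
$$\gamma_X(K)=\Phi(I+AKA^\top),\qquad g(X)=\gamma_X(I).$$
Two choices of $A_i$ differ by zero rows and an orthogonal map, so Lemma 1 shows that these functions are well defined. They have the following properties.

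- **(G1)** $g$ is continuous, $\gamma_X$ is locally Lipschitz (uniformly for bounded $X$), and $\gamma_0=0$.
- **(G2)** $\gamma_X(VKV^\top)=\gamma_{V^\top XV}(K)$ for invertible $V$.
- **(G3)** $\gamma_{X\oplus Y}(K\oplus K')=\gamma_X(K)+\gamma_Y(K')$.
- **(G4)** If $X\preceq X'$, then $\gamma_{X'}-\gamma_X$ is monotone.

The first three follow from the definition and Lemma 1. For (G4), write $X_i^{1/2}=C_i(X_i')^{1/2}$ with a contraction $C_i$. Source $i$ for $X$ is then obtained from source $i$ for $X'$ by applying $C_i$ and adding noise of covariance $I-C_iC_i^\top$. Now apply **DP** with a target, independent of the noises, that reduces the covariance of $U$ from $K$ to $K'\preceq K$.

**Lemma 2 (Response function).** *Each $\gamma_X$ is differentiable at $I$. The symmetric matrix $B(X)=2\nabla\gamma_X(I)$ is a continuous monotone function of $X\succeq0$ with $B(0)=0$. It satisfies*
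$$B(X\oplus Y)=B(X)\oplus B(Y),\qquad B(O^\top XO)=O^\top B(X)O\quad(O\text{ orthogonal}),$$
*and $0\preceq B(X)\preceq cI$ for a constant $c$ independent of $m$.*

*Proof.* See Appendix 8.1. ∎

In particular, $B(xI,\dots,xI)=b(x)I$ for a scalar $b(x)$, and $b(x)\to0$ as $x\to0$. For operators $a_1,\dots,a_n$ on a Hilbert space put
$$M_a(X)=\sum_iX_i\otimes a_i.$$
For a vector $\xi$ and an $m\times m$ operator matrix $Z$, let $\xi^*Z\xi$ be the matrix with entries $\langle\xi,Z_{kl}\xi\rangle$.

**Lemma 3 (Löwner representation).** *For each $x>0$ there are a real Hilbert space, bounded positive operators $a_1,\dots,a_n$ on it, and a vector $\xi$ with $\|\xi\|^2\le c$, such that for all $X\succeq0$ of all sizes*
$$B(X+xI)=b(x)I+\xi^*\bigl[1-(1+M_a(X))^{-1}\bigr]\xi.$$

*Proof.* See Appendix 8.2. ∎

### 4.3 Proof of Theorem 1

*Step 1: Every $F_e$ is classical.* **VI**, **TCR** and invariance in the target are immediate from the definition.

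If $A$ is invertible and block-diagonal, then $A\otimes1$ commutes with $E$. Hence $(A\Sigma A^\top)^e=\tilde A\Sigma^e\tilde A^*$ with $\tilde A=(A\otimes1)E+1-E$. By multiplicativity of the determinant, $\Phi_e$ changes by a constant. This proves **REI**.

Every channel in **DP** can be realized by appending independent coordinates, applying an invertible map and deleting coordinates. The first two operations leave $F_e$ unchanged. Deletion subtracts from $\Phi_e(\Sigma)$ the value of $\frac12\operatorname{tr}_\tau\log$ on a Schur complement of $\Sigma^e$. That value is monotone in $\Sigma$, because $\Sigma\mapsto\Sigma^e$, Schur complements and the logarithm are all monotone. Since $\Sigma_S\succeq\Sigma_{S|T}$, deletion cannot increase $F_e$.

We also record the function $g$ of $F_e$. For $A$ as in Section 4.2, put $W=E(A\otimes1)$. Then $(I+AA^\top)^e=1+WW^*$ and $W^*W=M_e(X)$, so
$$\Phi_e(I+AA^\top)=\tfrac12\operatorname{tr}_\tau\log(1+M_e(X)).\tag{2}$$

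*Step 2: Private noise bounds the operators.* Now let $F$ be any classical measure. Lemma 3 gives no bound on the $a_i$ as $x\to0$. We obtain one by treating part of the noise as signal.

Given $X$ of size $m$, consider a latent vector $(U,V_1,\dots,V_n)\in\mathbb R^{m(n+1)}$ and the sources
$$\tilde S_i=\sqrt2\,X_i^{1/2}U+V_i+N_i.$$
Let $\tilde X$ be the corresponding tuple. If the latent covariance is $K\oplus I$, the source covariance is $2(I+AKA^\top)$. By Lemma 1(3), $\gamma_{\tilde X}(K\oplus I)-\gamma_X(K)$ is constant. Hence $B(X)$ is the upper left block of $B(\tilde X)$.

The blocks of $1+M_a(\tilde X)$ at $(U,U)$, $(U,V_i)$ and $(V_i,V_i)$ are
$$1+2M_a(X),\qquad\sqrt2\,X_i^{1/2}\otimes a_i,\qquad I\otimes(1+a_i),$$
and the blocks between different $V_i$ vanish. By the Schur complement formula, the upper left block of its inverse is $(1+M_{\hat a}(X))^{-1}$, where $\hat a_i=2a_i(1+a_i)^{-1}$ lies between $0$ and $2$. Lemma 3 and the continuity of $B$ give
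$$B(X)=\lim_{x\to0}\xi_x^*\bigl[1-(1+M_{\hat a(x)}(X))^{-1}\bigr]\xi_x.$$

Pass to a sequence $x\to0$ along which $\langle\xi_x,w(\hat a(x))\xi_x\rangle$ converges for every word $w$, and call the limit $\varphi(w)$. Extend $\varphi$ linearly to real non-commutative polynomials. For every polynomial $p$ and letter $i$ we have $0\le\varphi(p^*ip)\le2\varphi(p^*p)$. The GNS construction therefore gives operators $0\le e_i\le2$ and a cyclic vector $\xi$ with $\varphi(w)=\langle\xi,w(e)\xi\rangle$. Uniform polynomial approximation yields
$$B(X)=\xi^*M_e(X)(1+M_e(X))^{-1}\xi.\tag{3}$$
Since $g(0)=0$ and $t\frac{d}{dt}g(tX)=\frac12\operatorname{Tr}B(tX)$, integration gives
$$g(X)=\tfrac12\operatorname{Tr}\bigl[\xi^*\log(1+M_e(X))\,\xi\bigr].\tag{4}$$

*Step 3: The potential forces a trace.* For small $X$ and $K$ near $I$, (4) and (G2) give
$$\gamma_X(K)=\sum_{k\ge1}\frac{(-1)^{k-1}}{2k}\sum_{w=i_1\cdots i_k}\varphi(w)\operatorname{Tr}(X_{i_1}KX_{i_2}K\cdots X_{i_k}K).$$
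Differentiating at $K=I$, and using $\varphi(w^*)=\varphi(w)$, we obtain
$$B(X)=\sum_{w\ne\emptyset}(-1)^{|w|-1}\bar\varphi(w)\,w(X),\tag{5}$$
where $\bar\varphi(w)$ is the average of $\varphi$ over the cyclic rotations of $w$.

Expanding (3) gives the same series with $\varphi$ in place of $\bar\varphi$. The homogeneous parts agree on positive semidefinite tuples, hence on all symmetric tuples. Equation (1) now shows that $\varphi=\bar\varphi$, so $\varphi(uv)=\varphi(vu)$ for all words.

Complexify the Hilbert space and let $\mathcal M$ be the von Neumann algebra generated by the $e_i$. The vector $\xi$ is cyclic and tracial, hence separating. It therefore defines a faithful normal finite trace $\tau$ on $\mathcal M$.

*Step 4: Invariance forces projections.* Take $m=1$, $X_i=t$, and $X_j=0$ for $j\ne i$. This describes a single scalar source of variance $1+t$, so Lemma 1(3) gives $g(X)=\kappa\log(1+t)$ for a constant $\kappa$. Comparing with (4) gives $\tau(e_i^k)=2\kappa$ for all $k\ge1$. Hence $\tau((e_i^2-e_i)^2)=0$, and $e_i$ is a projection by faithfulness.

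By (2) and (4), $\Phi$ and $\Phi_e$ agree on all $\Sigma\succeq I$. The sources of any system can be rescaled so that $\Sigma_{S|T}\succeq I$. By **REI**, $F=F_e$.

*Step 5: Uniqueness.* For any projection system, $\tau(w^*(e))$ is the complex conjugate of $\tau(w(e))$, while $\operatorname{Tr}w^*(X)=\operatorname{Tr}w(X)$. So the numbers $\operatorname{tr}_\tau M_e(X)^k$, $k\ge1$, depend only on the real parts of the moments. By (2) and polynomial approximation, they determine $F_e$. Conversely, $F_e$ determines $B$, and the computation in Step 3 gives (5) with $\bar\varphi(w)=\operatorname{Re}\tau(w(e))$. Equation (1) recovers these coefficients. ∎

**Proposition 1 (Minimality).** *For $n\ge2$, none of the four properties can be omitted from Theorem 1.*

*Proof.* The measure $\dim T$ fails only **VI**, and $I(S_1;T\mid S_2)$ fails only **DP**. The measure $\min_iI(S_i;T)$ satisfies **VI**, **REI** and **DP**. Its chained version in the sense of [5], namely $\sum_l\min_iI(S_i;T_l\mid T_{<l})$ over the coordinates of $T$, satisfies **VI**, **TCR** and **DP**. These last two measures are non-zero but vanish whenever only one source is present. For a measure $F_e$, this vanishing would force $\tau(e_i)=0$ for all $i$, and hence $F_e=0$. ∎

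### 4.4 Measures beyond Mutual Information

**Corollary 1.** *Every classical measure is real analytic in the covariance and additive over independent systems. The measure $F_e$ is a linear combination of the $I(\mathbf a;T)$ if and only if the $e_i$ commute, and in that case the coefficients are non-negative.*

*Proof.* The first statement follows from the formula for $F_e$. The measure $I(\mathbf a;T)$ corresponds to the scalar projections $e_i=\mathbf 1[i\in\mathbf a]$. A commuting system is a direct sum of these with weights $\tau\bigl(\prod_{i\in\mathbf a}e_i\prod_{j\notin\mathbf a}(1-e_j)\bigr)\ge0$.

Conversely, $B$ depends linearly on $F$. If $F_e$ is a linear combination of mutual informations, (5) shows that $\operatorname{Re}\tau(w(e))$ depends only on the set of letters in $w$. Then
$$\tau(|e_ie_j-e_je_i|^2)=2\tau(e_ie_j)-2\tau(e_ie_je_ie_j)=0.\qquad∎$$

For two sources, let $\Sigma^\theta$ be $\Sigma$ with its off-diagonal blocks multiplied by $\theta$, and put
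$$F_\theta(\mathbf S;T)=\tfrac12\log\frac{\det\Sigma_S^\theta}{\det\Sigma_{S|T}^\theta}.$$
This is the measure of two lines in the plane at angle $\arccos\theta$. It interpolates between $F_0=I(S_1;T)+I(S_2;T)$ and $F_1=I(S_1,S_2;T)$.

**Corollary 2 (Two sources).** *For $n=2$, the classical measures are exactly*
$$c_1I(S_1;T)+c_2I(S_2;T)+\int_{(0,1]}F_\theta\,d\mu(\theta),$$
*with unique $c_1,c_2\ge0$ and a unique finite positive measure $\mu$.*

*Proof.* By cyclicity, every moment is $\tau(e_1)$, $\tau(e_2)$, or $\tau((e_1e_2)^k)$ with $k\ge1$. Let $\mu$ be the spectral distribution of $(e_1e_2e_1)^{1/2}$ restricted to $(0,1]$. Then $\tau((e_1e_2)^k)=\int\theta^{2k}d\mu$, and these integrals determine $\mu$. The same $\mu$ therefore arises with the indices exchanged, so $c_i=\tau(e_i)-\mu((0,1])$ is non-negative for both $i$. The displayed measure comes from a direct integral of projection systems with exactly these moments. Theorem 1 completes the proof. ∎

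PID measures are usually tested on noiseless gates, which have the following Gaussian counterpart.

**Definition 3 (Linear gate).** A linear gate $A$ consists of integer matrices $A_1,\dots,A_n$ with $m$ columns. Let $U,N,N_1,\dots,N_n$ be independent and standard normal, and put $S_i=A_iU+\varepsilon N_i$ and $T=U+N$. The *value* of $F$ on the gate is
$$v_F(A)=\lim_{\varepsilon\to0}\frac{F(\mathbf S;T)}{\frac12\log2}.$$
The *copy gate* of $\mathbf a$ has $m=1$, $A_i=1$ for $i\in\mathbf a$, and all other sources absent.

Put $X_i=A_i^\top A_i$ and $M=M_e(X)$. Since $\operatorname{Cov}(U\mid T)=I/2$, equation (2) gives
$$F_e(\mathbf S;T)=\tfrac12\operatorname{tr}_\tau\log\frac{\varepsilon^2+M}{\varepsilon^2+M/2}.$$
By dominated convergence, the value exists and equals the trace of the range projection of $M$. In other words,
$$v_{F_e}(A)=\dim_\tau\sum_i\operatorname{rowspace}(A_i)\otimes\operatorname{range}(e_i),\tag{6}$$
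where $\dim_\tau$ is the trace of the projection onto the closed span.

**Proposition 2.** *For three sources, some classical measure takes different values on the gates*

| gate | $S_1$ | $S_2$ | $S_3$ |
|---|---|---|---|
| dyadic | $(U_1,U_2)$ | $(U_2,U_3)$ | $(U_3,U_1)$ |
| triadic | $(U_1,U_3)$ | $(U_2,U_3)$ | $(U_1+U_2,U_3)$ |

*although every $I(\mathbf a;T)$ takes the same value on both.*

*Proof.* In both gates, single sources have value $2$ and larger collections have value $3$. Let $e_1,e_2,e_3$ project onto three distinct lines in $\mathbb R^2$, and apply (6). In the dyadic gate each $U_k$ contributes two dimensions, for a total of $6$. In the triadic gate $U_3$ contributes two dimensions and the other three rows give three independent vectors, for a total of $5$. ∎

### 4.5 Undecidability of Consistency

A *gate requirement* is a condition $v_F(A)=k$ or $v_F(A)>k$, where $A$ is a linear gate and $k$ is an integer.

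**Theorem 2 (Undecidability).** *Fix $n\ge5$. No algorithm decides, given a finite list of gate requirements, whether some measure on Gaussian systems satisfies them together with **VI**, **TCR**, **REI** and **DP**.*

We use two standard facts.

- There is a finitely presented group $G=\langle p,q\mid r_1,\dots,r_s\rangle$ with unsolvable word problem. This follows from the Novikov–Boone theorem and the embedding of finitely presented groups into finitely presented two-generator groups [16].
- The operators affiliated with $\mathcal M$ form a von Neumann regular ring $\mathcal U$. Kernels and images of maps between finitely generated projective $\mathcal U$-modules are direct summands. These modules carry an additive dimension that vanishes only on the zero module. The image of a matrix over $\mathcal M$ has dimension equal to the trace of its range projection [17, Chapter 8].

Thus (6) may be computed with the right modules $\mathcal E_i=e_i\mathcal U$ in place of the ranges.

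*Proof.* By Theorem 1 it suffices to consider the measures $F_e$. Only sources $1,\dots,5$ will be present.

*Step 1: Copy gates produce two automorphisms.* Require value $1$ on the copy gate of each single source. Require value $2$ on the copy gate of $\{1,\dots,5\}$ and on that of each pair containing $1$ or $2$.

Then all $\mathcal E_i$ have dimension one and lie in $\mathcal E_1\oplus\mathcal E_2$. For $j=3,4,5$, both coordinate projections of $\mathcal E_j$ are injective, and hence bijective by dimension. So $\mathcal E_j$ is the graph of an isomorphism $\phi_j:\mathcal E_1\to\mathcal E_2$. Assign $\phi_3^{-1}\phi_4$ to $p$ and $\phi_3^{-1}\phi_5$ to $q$. A group word $w$ of length $l\ge1$ then becomes an automorphism
$$\hat w=\phi_{j_{2l}}^{-1}\phi_{j_{2l-1}}\cdots\phi_{j_2}^{-1}\phi_{j_1}$$
of $\mathcal E_1$, with all $j_k\in\{3,4,5\}$.

*Step 2: One gate tests one word.* Define a gate $A^w$ with latent coordinates $U_k$ indexed modulo $2l$. For each $k$, source $j_k$ observes $U_k-U_{k-1}$. Source $1$ observes $U_k$ for odd $k$, and source $2$ observes $U_k$ for even $k$.

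By (6), the value of this gate is the dimension of the image of
$$(x_k,y_k)_k\longmapsto(x_k-x_{k+1}+y_k)_k.$$
Here $x_k\in\mathcal E_{j_k}$, while $y_k\in\mathcal E_1$ for odd $k$ and $y_k\in\mathcal E_2$ for even $k$. The domain has dimension $4l$.

Write $x_k=z_k+\phi_{j_k}z_k$ with $z_k\in\mathcal E_1$. In the kernel, the $y_k$ are determined by the $x_k$. The remaining conditions are $\phi_{j_k}z_k=\phi_{j_{k+1}}z_{k+1}$ for odd $k$ and $z_k=z_{k+1}$ for even $k$. The kernel is therefore isomorphic to $\ker(\hat w-1)$, and
$$v_{F_e}(A^w)=4l-\dim\ker(\hat w-1).$$
This equals $4l-1$ if $\hat w=1$ and is larger otherwise.

*Step 3: Reduction.* Given a non-empty word $w$, add to the requirements of Step 1 the conditions
$$v_F(A^{r_i})=4|r_i|-1\quad(i=1,\dots,s),\qquad v_F(A^w)>4|w|-1.$$
If the list is satisfied, then $G$ acts on $\mathcal E_1$ with $w$ acting non-trivially. So $w\ne1$ in $G$.

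Conversely, suppose $w\ne1$ in $G$. Take the $2\times2$ matrices over the group von Neumann algebra of $G$, with the trace of total mass two. Let $e_1,e_2$ be the coordinate projections, and let $e_3,e_4,e_5$ be
$$\tfrac12\begin{pmatrix}1&u^*\\u&1\end{pmatrix}\qquad\text{for }u=1,p,q.$$
Then $\phi_3,\phi_4,\phi_5$ are left multiplication by $1,p,q$, and every requirement holds. An algorithm for consistency would thus solve the word problem of $G$. ∎

## 5 Consequences for PID-inducing Concepts

**Corollary 3.** *Let $J$ stand for $I_\cap$ or $I_\cup$, and consider the Gaussian PIDs in which every $J(\alpha;T)$ is classical.*

1. *They are obtained exactly by choosing one measure $F_e$ for each antichain with at least two members. Their atoms satisfy **TCR** and **REI**, and are additive and real analytic.*
2. *For $n\ge2$, none of them is locally positive.*
3. *For $n\ge5$, it is undecidable whether one of them meets a given finite list of gate requirements on $J(\{1\},\dots,\{n\};T)$.*

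*Proof.* The values on antichains with at least two members are free, and the atoms are fixed linear combinations of the $J(\alpha;T)$. So (1) follows from Theorem 1 and Corollary 1, and (3) follows from Theorem 2.

For (2), let only $S_1$ and $S_2$ be present and take $\alpha=\{\{1\},\{2\}\}$. Write $I_1,I_2,I_{12}$ for the three mutual informations. We have $I_\cup=I_1+I_2-I_\cap$, and local positivity implies
$$\max(0,I_1+I_2-I_{12})\le I_\cap\le\min(I_1,I_2)$$
[5, Lemma 1]. On the copy gates of $\{1\}$, $\{2\}$ and $\{1,2\}$, this forces the values $(0,0,1)$ for $I_\cap$ and $(1,1,1)$ for $I_\cup$.

The values of $F_e$ on these gates are $\tau(e_1)$, $\tau(e_2)$ and $\tau(e_1\vee e_2)$, so the first triple is impossible. The second forces $e_1=e_2$ with trace one. Then $I_\cup=I_{12}$ and $I_\cap=I_1+I_2-I_{12}$. For independent standard normal $S_1,S_2,N$ and $T=S_1+S_2+N$, this equals $\frac12\log\frac34<0$. ∎

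## 6 Discussion

The scope of the results is limited in three ways. First, the classification concerns Gaussian systems. A measure with the four properties on a larger class restricts to some $F_e$, but we make no claim that a given $F_e$ extends. Second, the proof needs vector sources of every dimension. Third, **DP** is an assumption beyond the properties studied in [5], and measures that violate it are not classified.

**Source collections.** Mutual information is indexed by a collection of sources, that is, by a choice of $e_i\in\{0,1\}$. Theorem 1 shows that on Gaussian systems the classical properties admit exactly one generalization of this index: the indicators may be projections that do not commute. The chain rule makes the response function a gradient, which forces a trace. Invariance makes the operators projections.

**Local positivity.** Every $F_e$ is non-negative, invariant and subject to the chain rule, and some of them detect structure that the mutual informations of the system miss. On Gaussian systems, such detection therefore costs none of these properties. The difficulty identified in [5] reappears when the measures are required to form a non-negative decomposition, as Corollary 3 shows.

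**Automated consistency checks.** A theorem prover such as that of [6] combines known implications among a fixed set of properties, and Theorem 2 does not affect that use. It rules out a complete procedure once arbitrary requirements on Gaussian gates may be added.

## 7 Conclusion

On Gaussian systems of arbitrary dimension, the measures that vanish under independence and satisfy the target chain rule, re-encoding invariance and source-wise data processing are exactly those given by projections in a tracial von Neumann algebra. For two sources they are generated by the single-source informations and one explicit one-parameter family. For three sources they can separate dyadic from triadic structure. For five sources, consistency with finitely many gate requirements is undecidable.

## 8 Appendix

We use Löwner's theorem in the following form [18, Chapter V]. Call a real function on an open interval *operator monotone* if it is monotone on real symmetric matrices of every size. This is equivalent to the usual Hermitian definition, by viewing $\mathbb C^k$ as $\mathbb R^{2k}$. On $(-r,r)$, such a function has the form
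$$f(s)=f(0)+\int\frac{s}{1-\lambda s}\,d\nu(\lambda)$$
for a finite positive measure $\nu$ on $[-1/r,1/r]$. In particular, it is analytic. If $0\le f\le c$, evaluation at $r/2$ bounds the mass of $\nu$ by $3c/r$, so the $k$th Taylor coefficient has modulus at most $3cr^{-k}$. An operator monotone function on $(0,\infty)$ is concave.

We also use the following *slice property*. Suppose $B$ is monotone and respects direct sums and orthogonal conjugation. For a tuple $H\succeq0$ and a vector $\eta$, the function $f(s)=\eta^\top B(X+sH)\eta$ is operator monotone on any open interval where $X+sH\succeq0$. Indeed, diagonalizing a symmetric matrix $Y$ gives
$$f(Y)=(\eta\otimes I)^\top B(X\otimes I+H\otimes Y)(\eta\otimes I),$$
which is monotone in $Y$.

### 8.1 Proof of Lemma 2

Put $\psi_X(s)=g(e^sX)=\gamma_X(e^sI)$. By (G4), $\psi_X(s+h)-\psi_X(s)$ is non-decreasing in $s$ for each $h>0$. Being continuous, $\psi_X$ is therefore convex.

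*Step 1: Suppose that every $\psi_X$ is differentiable.* Then $X\mapsto\psi_X'(0)$ is continuous, because $g$ is continuous and the functions $\psi_X$ are convex.

For $X\preceq X'$, the function $\delta=\gamma_{X'}-\gamma_X$ is monotone. So $\delta(I+Z)$ lies between $\delta((1-\|Z\|)I)$ and $\delta((1+\|Z\|)I)$, and
$$\limsup_{Z\to0}\frac{|\delta(I+Z)-\delta(I)|}{\|Z\|}\le\psi_{X'}'(0)-\psi_X'(0).\tag{7}$$

Fix $X\succeq0$ and $\varepsilon>0$. By Rademacher's theorem, $\gamma_{X+\varepsilon I}$ is differentiable at points $K$ arbitrarily close to $I$. For such $K$ put $X'=K^{1/2}(X+\varepsilon I)K^{1/2}$. By (G2), $\gamma_{X'}$ is differentiable at $I$, and $X'\succeq X$ if $K$ is close enough to $I$. Letting $\varepsilon\to0$ gives such tuples with $X'\to X$. By (7), their gradients form a Cauchy sequence whose limit is the gradient of $\gamma_X$ at $I$.

Thus $B$ is defined, and $\operatorname{Tr}B(X)=2\psi_X'(0)$. By (G4) it is monotone, and $B\succeq B(0)=0$. It is continuous because its trace is continuous and all tuples near $X$ lie below $X+\varepsilon I$.

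Equivariance follows from (G2). Conjugating by $I\oplus(-I)$ shows that $B(X\oplus Y)$ is block-diagonal, and (G3) identifies the blocks.

*Step 2: Every $\psi_X$ is differentiable.* Let $\rho$ be a smooth compactly supported probability density, and put $\hat\gamma_X=\int\gamma_{e^sX}\,\rho(s)\,ds$. This family satisfies (G1)–(G4), and its functions $\hat\psi_X$ are smooth. So Step 1 applies to it.

By the slice property, $t\mapsto\hat\psi_X'(\log t)=\frac12\operatorname{Tr}\hat B(tX)$ is non-negative and operator monotone on $(0,\infty)$, hence concave. It follows that $\hat\psi_X'(s+h)\le e^h\hat\psi_X'(s)$ for $h\ge0$. Concentrating $\rho$ at zero gives the same inequality for $\psi_X$ at all pairs of points of differentiability. The non-decreasing function $\psi_X'$ therefore has no jumps.

*Step 3: The bound.* For large $t$ we have $B(X)\preceq B(tI,\dots,tI)=b(t)I$. Here $b(t)$ is twice the derivative of $s\mapsto\Phi(I_n+e^st\mathbf 1\mathbf 1^\top)$ at zero. For $s\ge0$, this covariance is at most $e^s(I_n+t\mathbf 1\mathbf 1^\top)$. Lemma 1(3) gives $b(t)\le c:=2\kappa_{(1,\dots,1)}$. ∎

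### 8.2 Proof of Lemma 3

Put $R(H)=cI-B(xI-H)$ for symmetric tuples $H\preceq xI$. This function is continuous and monotone, respects direct sums and orthogonal conjugation, and satisfies $0\preceq R\preceq cI$.

*Step 1: Smoothness.* In each matrix size, choose a basis of the symmetric tuples that consists of positive semidefinite tuples. By the slice property and Löwner's theorem, the pure partial derivatives $\partial_j^kR$ of every order are locally bounded on $H\prec xI$. Elliptic regularity for the operators $\sum_j\partial_j^{2k}$ shows that $R$ is smooth there.

Let $R_k$ be its Taylor term of degree $k$ at zero. This polynomial map is equivariant and respects direct sums. Löwner's bound gives
$$\|R_k(H)\|\le3c\,(h/x)^k\qquad\text{for }0\preceq H\preceq hI.\tag{8}$$

*Step 2: A power series in words.* By the first fundamental theorem for the orthogonal group [19], an equivariant polynomial map from matrix tuples to matrices is a combination of words with invariant polynomial coefficients. In size $m+k+1$, write
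$$R_k(H)=\sum_{|w|\le k}t_w(H)\,w(H),$$
with $t_w$ homogeneous of degree $k-|w|$.

Evaluate this at $H\oplus\varepsilon P^w$, where $H$ has size $m$ and $P^w$ is padded with zeros to size $k+1$. The second block equals $\varepsilon^kR_k(P^w)$. By (1), the coefficient of $\varepsilon^{|w|}$ in its $(0,|w|)$ entry is $t_w(H\oplus0)$. So this coefficient vanishes for $|w|<k$. For $|w|=k$ it equals $\beta(w):=R_k(P^w)_{0k}$, which does not depend on $m$. Setting $\varepsilon=0$ gives, in every size,
$$R_k(H)=\sum_{|w|=k}\beta(w)\,w(H).$$

Symmetry of $R_k$ gives $\beta(w^*)=\beta(w)$. By (1), we also have $\beta(w)=R_k(P^w+2I)_{0k}$. Hence (8) gives $|\beta(w)|\le3cL^{|w|}$ with $L=4/x$.

The series $\sum_w\beta(w)w(H)$ thus converges when all $\|H_i\|<1/(nL)$. For $H\succeq0$ it equals $R(H)$, by analyticity along the ray through $H$. Put $r=1/(4nL)$. If all $\|H_i\|<r$, then the series and $R$, evaluated at $H+tI$, are analytic for $|t|<2r$ and agree for $t>r$. Therefore
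$$R(H)=\sum_w\beta(w)\,w(H)\qquad\text{whenever all }\|H_i\|<r.\tag{9}$$

*Step 3: A dense set of test sequences.* Consider the sequences $y_v=\zeta^\top v(H)\eta$, indexed by words, where $H$ has any size, all $\|H_i\|<r$, and $\zeta,\eta$ are vectors. By taking direct sums, they form a linear subspace of the Banach space with norm $\sum_vL^{|v|}|y_v|$.

This subspace is dense. A continuous functional annihilating it is a sequence $\lambda_v=O(L^{|v|})$ with $\sum_v\lambda_vv(H)=0$ for all such $H$. Its homogeneous parts vanish, so $\lambda=0$ by (1).

*Step 4: Hankel positivity.* We claim that, for every finitely supported $y$ and every letter $i$,
$$\sum_{u,v}\beta(u^*iv)\,y_uy_v\ge0,\qquad\sum_{u,v}\beta(u^*v)\,y_uy_v\ge0.\tag{10}$$
Both forms are continuous on the Banach space of Step 3, so it suffices to check them on a dense set.

For the first, differentiate $\eta^\top R(H)\eta$ in the direction $\zeta\zeta^\top$ in the $i$th variable. The derivative is non-negative by monotonicity. By (9), it equals the first form at $y_v=\zeta^\top v(H)\eta$.

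For the second, put
$$\tilde H_i=\begin{pmatrix}H_i&t\zeta_i\\t\zeta_i^\top&0\end{pmatrix}.$$
For each $\varepsilon>0$ we have $\tilde H\succeq(H-\varepsilon I)\oplus(-z)$ when the scalar $z$ is large. Monotonicity, continuity and $R\succeq0$ therefore give $R(\tilde H)\succeq R(H)\oplus0$.

Test this inequality on the vector $(\eta,t\sigma)$, with $\sigma\in\mathbb R$, and expand in $t$ using (9). The terms of order zero cancel and there are none of order one. The terms of order two come from products that pass through the extra coordinate exactly once. Their sum is the second form in (10) at
$$y_\emptyset=\sigma,\qquad y_{iv}=\zeta_i^\top v(H)\eta.$$
By taking direct sums, the $n$ sequences $(y_{iv})_v$ can be chosen independently. So these $y$ are dense by Step 3, and (10) follows.

*Step 5: The operators.* By (10), $\langle u,v\rangle=\beta(u^*v)$ defines a semi-inner product on real non-commutative polynomials. Left multiplication $a_i$ by the letter $i$ is symmetric and positive.

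For each polynomial $p$ we have $\|a_i^kp\|\le C_pL^k$. Repeated use of the Cauchy–Schwarz inequality gives
$$\|a_ip\|\le\|p\|^{1-2^{-j}}\,\|a_i^{2^j}p\|^{2^{-j}},$$
and letting $j\to\infty$ yields $\|a_ip\|\le L\|p\|$. So the $a_i$ define bounded positive operators on the associated Hilbert space.

Let $\xi$ be the class of the empty word, so that $\|\xi\|^2=\beta(\emptyset)=c-b(x)$. For $X\succeq0$ and small $s$, equation (9) reads
$$cI-B(xI+sX)=\xi^*(1+sM_a(X))^{-1}\xi.$$
Both sides are analytic in $s$ on a neighbourhood of $[0,\infty)$: the left by the slice property, and the right because $M_a(X)\ge0$. Setting $s=1$ proves the lemma. ∎
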